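# A SHORT PROOF OF LEZAUD'S CHERNOFF-TYPE BOUND FOR FINITE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of Lezaud's bound on the deviations of the empirical mean of an irreducible, reversible, finite-state Markov chain. The original proof expands the largest eigenvalue of a perturbed transition matrix in a power series. We use instead the quadratic estimate by which Gao, Guillin and Wu treated continuous time, and carry it to discrete time with the inequality $1-x\le e^{-x}$. This gives the theorem with its original constants. It also shows that, at the cost of a larger bounded prefactor, the constant 5 in the exponent can be replaced by 1, and by nothing smaller.

*AMS subject classification.* 60F10, 60J10.

*Key words and phrases.* Markov chain, Chernoff bound, spectral gap, Poincaré inequality.

## 1. Introduction

Consider an irreducible Markov chain $(X_n)_{n\ge0}$ on a finite set $G$, with transition matrix $P$ and stationary distribution $\pi$. Write $P_q$ and $E_q$ for probability and expectation when $X_0$ has law $q$. If $f$ has mean $\pi f=0$, its averages along the trajectory tend to zero, and in simulation one needs to know, for a given $n$, how small

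$$P_q\Big[n^{-1}\sum_{i=1}^n f(X_i)\ge\gamma\Big]$$

is. For reversible chains, Gillman (1993) and Dinwoodie (1995) bounded this probability in terms of the spectral gap $\varepsilon(P)=1-\beta_1(P)$, where $\beta_1(P)$ is the second largest eigenvalue of $P$. Lezaud (1998) obtained a bound that also involves the variance of $f$. His proof writes the largest eigenvalue of $Pe^{rf}$ as a series in $r$, using Kato's perturbation theory, and then counts and estimates the terms of each coefficient. Paulin (2015) and Jiang, Sun and Fan (2018) rely on the same expansion. They obtain finer Gaussian terms, a refinement we do not pursue.

Other arguments avoid this expansion, but lead to different inequalities. León and Perron (2004) proved a sharp Hoeffding bound, and Kachaiev (2026) gave a short proof of a general form of it under an absolute spectral gap. These bounds do not involve the variance. Huang and Li (2024) gave an elementary argument under a weaker gap condition, with $\|f\|_2\|f\|_\infty$ in place of the variance. Zhu (2026) recovered the variance under that condition by resolvent estimates, with much larger constants than Lezaud's.

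The closest earlier work concerns continuous time. Wu (2000) reduced deviation bounds in that setting to an inequality between quadratic forms. Gao, Guillin and Wu (2014, Section 2.1) verified this inequality in a few lines by separating a function from its mean, and so reproved the continuous-time bound of Lezaud (2001). Our Lemma 2.1 is a version of their computation. Wang and Wu (2020) developed a discrete-time counterpart of the underlying transport-information method.

Our purpose is to point out that the same computation proves the discrete-time theorem in full. The quadratic inequality says that $P\le I-V$ for a suitable affine function $V$ of $f$. Hence $P\le e^{-V}$, which is exactly what Chernoff's method requires. The scalar inequality used here also underlies the familiar comparison between the discrete- and continuous-time rate functions of Donsker and Varadhan (1975). Thus the ingredients are known, but we have not found this proof of Lezaud's theorem in the literature.

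Below, $\|\cdot\|_2$ is the norm of $l^2(\pi)$ and $N_q=\|q/\pi\|_2$.

**THEOREM 1.1.** *Suppose that the finite chain $(P,\pi)$ is irreducible and reversible, and that $f:G\to\mathbb R$ satisfies*

$$\pi f=0,\qquad f\le1,\qquad 0<\|f\|_2\le b. \tag{1}$$

*For every initial distribution $q$, integer $n\ge1$, $\gamma>0$ and $\kappa\ge1$,*

$$P_q\Big[n^{-1}\sum_{i=1}^n f(X_i)\ge\gamma\Big]\le e^{\varepsilon(P)/\kappa}N_q\exp\left[-\frac{n\gamma^2\varepsilon(P)}{\big(b+\sqrt{b^2+\kappa\gamma}\,\big)^2}\right]. \tag{2}$$

**REMARK 1.** Theorem 1.1 of Lezaud (1998) is the case $\kappa=5$. Indeed, his function $h(x)=\frac12\big(\sqrt{1+x}-(1-x/2)\big)$ satisfies $4(1+h(x))=(1+\sqrt{1+x})^2$, so the right side of (2) is then exactly

$$e^{\varepsilon(P)/5}N_q\exp\left[-\frac{n\gamma^2\varepsilon(P)}{4b^2\big(1+h(5\gamma/b^2)\big)}\right].$$

His additional assumptions $f\ge-1$ and $\gamma\le1$ are not needed. As in his statement, the chain may be periodic and $\varepsilon(P)$ may exceed 1.

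**REMARK 2.** The choice $\kappa=1$ gives the best exponent in (2), with $e^{\varepsilon(P)}\le e^2$. No $\kappa\in(0,1)$ is admissible, whatever the prefactor, as long as it is independent of $n$.

To see this, let $G=\{0,1\}$, $\pi(1)=p\le\frac12$ and $Pg=(1-\varepsilon)g+\varepsilon\,\pi g$ with $0<\varepsilon<1$, so that $\varepsilon(P)=\varepsilon$. Take $f(1)=1$, $f(0)=-p/(1-p)$, $b^2=\|f\|_2^2=p/(1-p)$, $\gamma=1$ and $q=\delta_1$. The chain stays at 1 for $n$ steps with probability at least $(1-\varepsilon)^n$. Letting $n\to\infty$ in (2) therefore gives $-\log(1-\varepsilon)\ge\varepsilon/(b+\sqrt{b^2+\kappa})^2$. Letting $p\to0$ and then $\varepsilon\to0$ gives $\kappa\ge1$.

The paper is arranged as follows. Section 2 contains the only lemma, and Section 3.1 deduces Theorem 1.1 from it. Sections 3.2 and 3.3, which are not needed for that proof, show that the lemma also yields Lezaud's bounds for nonreversible chains with irreducible $P^*P$ and for continuous time.

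## 2. A quadratic inequality

We work in the real space $l^2(\pi)$, with inner product $\langle g,k\rangle=\sum_x\pi(x)g(x)k(x)$. A function on $G$ is identified with the operator of multiplication by it, and $\|\cdot\|$ denotes the operator norm. By Jensen's inequality, $\|P\|\le1$. A self-adjoint operator $S$ has norm $\sup\{|\langle k,Sk\rangle|:\|k\|_2=1\}$. For an irreducible reversible chain, the variational characterization of $\beta_1(P)$ is the Poincaré inequality

$$\varepsilon(P)\,\|g-\pi g\|_2^2\le\langle g,(I-P)g\rangle. \tag{3}$$

**LEMMA 2.1.** *Let $f$ satisfy (1), and let $\varepsilon>0$, $\gamma>0$ and $\kappa\ge1$. Define*

$$\alpha=\frac{\gamma}{b+\sqrt{b^2+\kappa\gamma}},\qquad r=\frac{\varepsilon}{\kappa+b/\alpha},\qquad V=r(f-b\alpha).$$

*Then $V\le\varepsilon/\kappa$, $\ r(\gamma-b\alpha)=\varepsilon\alpha^2$, and for every $g:G\to\mathbb R$,*

$$\langle g,Vg\rangle\le\varepsilon\,\|g-\pi g\|_2^2. \tag{4}$$

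PROOF. Clearly $V\le r\le\varepsilon/\kappa$. Since $\alpha$ is the positive root of $\kappa\alpha^2+2b\alpha=\gamma$, we have $r(\gamma-b\alpha)=r(\kappa+b/\alpha)\alpha^2=\varepsilon\alpha^2$.

Write $g=m+u$ with $m=\pi g$. By (1), the Cauchy–Schwarz inequality and $2st\le\alpha s^2+t^2/\alpha$,

$$
\begin{aligned}
\langle g,fg\rangle=2m\langle f,u\rangle+\langle u,fu\rangle
&\le 2b\,|m|\,\|u\|_2+\kappa\|u\|_2^2\\
&\le b\alpha\,m^2+(\kappa+b/\alpha)\|u\|_2^2 .
\end{aligned}
$$

Subtract $b\alpha\|g\|_2^2$, which is at least $b\alpha\,m^2$, and multiply by $r$ to get (4). $\square$

## 3. Deviation bounds for Markov chains

### 3.1. Reversible chains

PROOF OF THEOREM 1.1. Take $\alpha$, $r$ and $V$ from Lemma 2.1, with $\varepsilon=\varepsilon(P)$. By (3), (4) and $1-x\le e^{-x}$, every $g$ satisfies

$$\langle g,Pg\rangle\le\langle g,(1-V)g\rangle\le\langle g,e^{-V}g\rangle. \tag{5}$$

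The operator $S=e^{V/2}Pe^{V/2}$ is self-adjoint and its matrix has nonnegative entries. Hence (5), applied to $g=e^{V/2}|k|$, gives

$$|\langle k,Sk\rangle|\le\langle|k|,S|k|\rangle\le\|k\|_2^2$$

for every $k$. Thus $\|S\|\le1$. By the Markov property, the Cauchy–Schwarz inequality and $V\le\varepsilon/\kappa$,

$$
\begin{aligned}
E_q\exp\sum_{i=1}^nV(X_i)=\big\langle q/\pi,(Pe^V)^n\mathbf 1\big\rangle
&=\big\langle q/\pi,\,Pe^{V/2}S^{n-1}e^{V/2}\mathbf 1\big\rangle\\
&\le N_q\|e^{V/2}\|^2\le N_q\,e^{\varepsilon/\kappa}.
\end{aligned}
$$

On the event in (2) we have $\sum_{i=1}^nV(X_i)\ge nr(\gamma-b\alpha)=n\varepsilon\alpha^2$. By Markov's inequality, this event has probability at most $e^{\varepsilon/\kappa}N_qe^{-n\varepsilon\alpha^2}$, which is (2). $\square$

### 3.2. Nonreversible chains

Let $P^*$ be the adjoint of $P$ in $l^2(\pi)$. Following Fill (1991) and Lezaud (1998), we pass to $K=P^*P$, a Markov kernel that is reversible with respect to $\pi$. Take $\kappa=1$ in Lemma 2.1 and $\varepsilon=\varepsilon(K)$, which is positive when $K$ is irreducible. Inequality (5), for $K$ in place of $P$, reads

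$$\|Pg\|_2^2\le\langle g,e^{-V}g\rangle .$$

Putting $g=e^{V/2}k$ shows that $\|Pe^{V/2}\|\le1$, and therefore

$$E_q\exp\Big(\frac12\sum_{i=1}^nV(X_i)\Big)=\big\langle q/\pi,(Pe^{V/2})^n\mathbf 1\big\rangle\le N_q .$$

Markov's inequality, used as in Section 3.1, now proves Theorem 3.3 of Lezaud (1998) with 1 in place of 5.

**THEOREM 3.1.** *Suppose that the finite chain $(P,\pi)$ and the kernel $K=P^*P$ are both irreducible, and that $f$ satisfies (1). For every initial distribution $q$, integer $n\ge1$ and $\gamma>0$,*

$$P_q\Big[n^{-1}\sum_{i=1}^n f(X_i)\ge\gamma\Big]\le N_q\exp\left[-\frac{n\gamma^2\varepsilon(K)}{2\big(b+\sqrt{b^2+\gamma}\,\big)^2}\right].$$

### 3.3. Continuous time

For comparison, we recall the argument of Wu (2000) and Gao, Guillin and Wu (2014) in our notation. Nothing in this subsection is new.

Let $\Lambda$ generate an irreducible continuous-time chain on $G$ with stationary distribution $\pi$, and let $\lambda_1$ be the smallest positive eigenvalue of $-(\Lambda+\Lambda^*)/2$. Then $\lambda_1\|g-\pi g\|_2^2\le-\langle g,\Lambda g\rangle$. With $\varepsilon=\lambda_1$ and $\kappa=1$, Lemma 2.1 gives $\langle g,(\Lambda+V)g\rangle\le0$ for every $g$.

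By the Feynman–Kac formula, $v_t(x)=E_x\exp\int_0^tV(X_s)\,ds$ solves $\partial_tv_t=(\Lambda+V)v_t$ with $v_0=\mathbf 1$. Hence $\|v_t\|_2^2$ is nonincreasing, and $\langle q/\pi,v_t\rangle\le N_q$. Markov's inequality gives the following bound, which contains Theorem 3.4 of Lezaud (1998).

**THEOREM 3.2.** *For an irreducible continuous-time chain on a finite set, a function $f$ satisfying (1), any initial distribution $q$ and all $t,\gamma>0$,*

$$P_q\Big[\frac1t\int_0^tf(X_s)\,ds\ge\gamma\Big]\le N_q\exp\left[-\frac{t\gamma^2\lambda_1}{\big(b+\sqrt{b^2+\gamma}\,\big)^2}\right].$$
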